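# Characterizing River and Ranked Pairs among Greedy Voting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranked Pairs and River inspect majority defeats from strongest to weakest and keep each one unless it conflicts with those already kept. We study all *greedy methods* of this kind. We allow any notion of conflict that is neutral, persists when more defeats are kept, and leaves exactly one alternative undefeated. On profiles without tied or zero margins, River is the only greedy method that satisfies monotonicity and independence of Pareto-dominated alternatives (IPDA). We then consider independence of clones, required for every way of breaking the ties among clones. Up to electing the same winners, exactly four greedy refinements of Split Cycle satisfy it: River, Ranked Pairs, and two new methods. If conflicts are given by forbidden subgraphs, then independence of clones alone leaves only River and Ranked Pairs, and IPDA alone leaves only River.

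## 1 Introduction

When pairwise majorities form cycles, a voting method has to overrule some of them. A natural requirement is that the winner be *immune*: each of its defeats should be answered by a path of defeats that are at least as strong. Split Cycle [1] elects all immune alternatives. Methods such as Beat Path [2] and Ranked Pairs [3] choose among them.

Ranked Pairs goes through the defeats by decreasing margin and keeps each one unless it closes a cycle. Tideman designed it to be *independent of clones*. River, proposed by Heitzig [4] and analyzed by Döring, Brill, and Heitzig [5], also skips a defeat if its loser has already been defeated. This change preserves immunity, monotonicity, and independence of clones. It also secures *independence of Pareto-dominated alternatives* (IPDA), a condition going back to Fishburn [6] that Split Cycle, Beat Path, and Ranked Pairs violate [5].

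Since one additional skipping condition gains an axiom, it is natural to ask what other conditions achieve. One could allow two defeats per alternative, limit the length of paths, or forbid any other configuration. Is River one of many equally good variations of Ranked Pairs, or do its properties force its definition?

Earlier work does not answer this question. Split Cycle has been characterized using a weakening of Arrow's independence axiom called Coherent IIA [7, 8]. Later work on River shows that all ways of breaking ties can be handled in polynomial time [9]. We know of no published characterization of River. The closest model for our results is the theorem of Freeman, Brill, and Conitzer [10] that independence of clones singles out instant runoff voting among runoff scoring rules; see also [11]. Accepting majority judgments greedily under a general constraint is known from the ranked agenda rule in judgment aggregation [12].

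### Our contribution

We consider *greedy methods*, in which an arbitrary test decides whether a defeat is compatible with the stronger defeats kept so far. The test must be neutral, a defeat that passes it must still pass when fewer defeats have been kept, and exactly one alternative must remain undefeated. *Subgraph methods* are the special case in which the test forbids a fixed family of subgraphs. We work with uniquely weighted profiles and with the ties that cloning creates in them, which may be broken in any way. We prove three results.

1. River is the only greedy method that satisfies monotonicity and IPDA. It is also the only subgraph method that satisfies IPDA (Theorem 4.3).
2. River and Ranked Pairs are the only subgraph methods that are independent of clones (Theorem 4.5).
3. Up to electing the same winners, exactly four greedy refinements of Split Cycle are independent of clones (Theorem 4.6). Two of them, which we call *Spring* and *Confluence*, appear to be new. Both satisfy IPDA and violate monotonicity.

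The first two results assume neither immunity nor Condorcet consistency. None of the three assumes that the kept defeats are acyclic or form a tree.

Section 2 states the axioms, Section 3 introduces greedy methods, and Section 4 proves the characterizations. Statements marked (⋆) are proved in the appendix.

## 2 Preliminaries

A *profile* $\mathbf P$ consists of strict rankings, one per voter, of a finite set $A$ of alternatives. The sets of voters and alternatives may vary. The *margin* $m(x,y)$ is the number of voters preferring $x$ to $y$ minus the number preferring $y$ to $x$. If it is positive, the edge from $x$ to $y$, written $xy$, is a *majority edge*. A profile is *uniquely weighted* if no margin is zero and all majority edges have different margins.

An alternative $x$ is *immune* if for every majority edge $yx$ there is a path from $x$ to $y$ whose edges all have margin at least $m(y,x)$. A method *refines Split Cycle* if it elects only immune alternatives.

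We identify a directed graph with its edge set. The edge $uv$ has *tail* $u$ and *head* $v$, and it makes $u$ a *parent* of $v$. A *root* is a vertex without a parent. If there is a path from $u$ to $v$, then $u$ *reaches* $v$ and is an *ancestor* of $v$. Every vertex is its own ancestor, and its other ancestors are *proper*.

### 2.1 Lists

A *list* on $A$ is a sequence of edges in which each unordered pair of alternatives occurs at most once. It is *complete* if every pair occurs. To *complete a list in favor of $w$*, we append the missing pairs, directing those that contain $w$ away from $w$.

Sorting the majority edges of a uniquely weighted profile by decreasing margin gives a complete list. If some margins are equal, a *tiebreaker* chooses their order. The methods in this paper assign one winner to each complete list.

To *clone* $c$ in a list, we replace $c$ by a nonempty set $C$ of *copies*. Every other alternative is its own only copy. Each edge is replaced by a consecutive *block* consisting of its copies in any order. *Inner edges*, which join members of $C$, may be inserted before, between, or after the blocks. A *cloning* of a list is the result of cloning some alternatives one after another.

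### 2.2 Axioms

A *clone set* is a set of alternatives that every voter ranks consecutively. An alternative $y$ *Pareto-dominates* $x$ if every voter prefers $y$ to $x$.

**Definition 2.1.** A method satisfies

- *monotonicity* if moving the winner up in some rankings preserves the winner, whenever both profiles are uniquely weighted;
- *IPDA* if deleting a Pareto-dominated alternative from a uniquely weighted profile preserves the winner;
- *independence of clones* if the following holds. Let $C$ be a clone set in a profile without zero margins, in which two majority edges are tied only if they join the same outside alternative to $C$. Let $w$ be the winner after $C$ is reduced to one member. Then, under every tiebreaker, the winner of the original profile lies in $C$ if $w\in C$, and equals $w$ otherwise.

We use these axioms in the following form.

**Lemma 2.2 (⋆).** *Let $\pi$ be a complete list with winner $w$.*

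*(a) Under monotonicity, $w$ still wins if edges leaving $w$ are moved to earlier positions.*

*(b) Suppose that $\pi$ begins with $yx$ and that, for all other $z$, the edge $xz$ occurs only after $yz$, and $zy$ occurs only after $zx$. Under IPDA, $w$ still wins if $x$ is deleted.*

*(c) Under independence of clones, every complete cloning of $\pi$ is won by a copy of $w$.*

## 3 Greedy Methods

**Definition 3.1.** A *test* is a relation $K\vdash e$ between finite graphs $K$ and edges $e$ whose endpoints are not adjacent in $K$. It is invariant under renaming alternatives and satisfies

$$K\vdash e \ \text{ and }\ J\subseteq K\quad\Longrightarrow\quad J\vdash e .$$

Given a list $\pi$, start with $K=\emptyset$ and process the edges in order. An edge $e$ is *kept*, that is, added to $K$, if $K\vdash e$. Otherwise it is *skipped*. The final graph is the *diagram* $D(\pi)$. The test defines a *greedy method* if the diagram of every complete list has exactly one root, which is then the winner.

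A greedy method is a *subgraph method* if there is a class $\mathcal S$ of graphs, closed under renaming and under deleting edges, such that $K\vdash e$ exactly when $K+e\in\mathcal S$.

For example, skipping $uv$ unless both $u$ and $v$ are roots gives Raynaud's elimination method. Forbidding cycles and vertices with more than $k$ parents gives a subgraph method for each $k\ge1$. Four greedy methods will be central.

| Method | The edge $uv$ is skipped if |
|---|---|
| River | $v$ reaches $u$, or $v$ is not a root |
| Spring | $v$ reaches $u$, or neither $u$ nor $v$ is a root |
| Confluence | $u$ and $v$ have a common ancestor |
| Ranked Pairs | $v$ reaches $u$ |

Each of the four avoids cycles, and skips an edge into a root only if that edge closes a cycle with stronger edges. Hence each leaves exactly one root, and this root is immune. River and Ranked Pairs are subgraph methods.

**Example 1.** The following lists separate the four methods.

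| List | River | Spring | Confluence | Ranked Pairs |
|---|---|---|---|---|
| $ax,ux,bu,xb,ba,ua$ | $a$ | $b$ | $b$ | $b$ |
| $ax,bu,ux,xb,ba,ua$ | $a$ | $a$ | $b$ | $b$ |
| $yx,yz,xz,vx,zv,vy$ | $y$ | $y$ | $y$ | $v$ |

Greedy methods can also be described without a procedure. Suppose that $D$ selects, for every uniquely weighted profile, a set of majority edges with exactly one root, and that $D$ commutes with renaming alternatives. Let $D^e(\mathbf P)$ be the set of selected edges stronger than $e$.

**Proposition 3.2.** *Such a map $D$ is the diagram map of a greedy method if and only if, whenever $e$ is a majority edge of both $\mathbf P$ and $\mathbf Q$,*

$$e\in D(\mathbf P)\ \text{ and }\ D^e(\mathbf Q)\subseteq D^e(\mathbf P)\quad\Longrightarrow\quad e\in D(\mathbf Q).$$

*Proof.* Greedy methods satisfy the condition by definition. Conversely, let $K\vdash e$ if some $\mathbf P$ has $e\in D(\mathbf P)$ and $K\subseteq D^e(\mathbf P)$. This is a test. By the condition, a majority edge $e$ of $\mathbf Q$ belongs to $D(\mathbf Q)$ exactly when $D^e(\mathbf Q)\vdash e$. ∎

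The condition says that a defeat is overruled only on account of stronger defeats that are upheld. It resembles Coherent IIA [7], which takes all other majority edges into account, whether upheld or not.

Call a graph *attainable* if it is the diagram of some list. For a subgraph method, the attainable graphs are the members of $\mathcal S$.

**Lemma 3.3.** *Let $K$ be attainable under a greedy method.*

*(a) Every subset of $K$ has a list in which nothing is skipped, and $K$ is acyclic.*

*(b) If $u$ and $v$ are distinct roots of $K$, then $K\vdash uv$.*

*(c) If the method refines Split Cycle and $v$ is a root that does not reach $u$, then $K\vdash uv$.*

*Proof.* (a) List the subset in the order in which its edges were kept. Each edge passes the test again. If $K$ contained a cycle, we could list that cycle alone and complete the list on the vertices of the cycle. The diagram would have no root.

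(b) List $K$, then $uv$, and direct all remaining pairs containing $u$ or $v$ away from them. If $uv$ were skipped, two roots would remain.

(c) List $K$, then $uv$, and complete in favor of $v$. If $uv$ were skipped, $v$ would win without being immune. ∎

From now on, we use without comment that edges closing a cycle are skipped and that edges between two roots are kept.

One could also allow a separate test for each number of alternatives. Minimax is of this form: skip an edge if its head has a parent or is the last root. This freedom disappears under *independence of Smith-dominated alternatives* (ISDA). That axiom says that deleting an alternative outside the Smith set preserves the winner. The Smith set is the smallest nonempty set whose members defeat all nonmembers.

**Proposition 3.4 (⋆).** *Suppose that a method uses a separate test for each number of alternatives, leaves exactly one root on every complete list, and satisfies ISDA. Then it has the same winners as a greedy method.*

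## 4 Axiomatic Characterizations

The proofs turn on whether a method allows a second defeat of $x$ in three small situations:

$$\text{(T1)}\ \ \{ax\}\vdash ux,\qquad \text{(T2)}\ \ \{ax,bu\}\vdash ux,\qquad \text{(T3)}\ \ \{ax,au\}\vdash ux .$$

We repeatedly use the list

$$\lambda=(ax,\ ux,\ bu,\ xb).$$

Under (T1), its first three edges are kept and its last edge closes a cycle, so $b$ remains a root.

| | River | Spring | Confluence | Ranked Pairs |
|---|---|---|---|---|
| Conditions that hold | none | T1 | T1, T2 | T1, T2, T3 |
| Refines Split Cycle | ✓ | ✓ | ✓ | ✓ |
| Independence of clones | ✓ | ✓ | ✓ | ✓ |
| Monotonicity | ✓ | ✗ | ✗ | ✓ |
| IPDA | ✓ | ✓ | ✓ | ✗ |

**Table 1.** Properties of the four methods. Monotonicity of Ranked Pairs is from [3]. Monotonicity and IPDA of River are from [5]. Appendix B proves independence of clones and the other positive IPDA entries. The negative entries follow from Theorem 4.3.

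### 4.1 Independence of Pareto-Dominated Alternatives

We first obtain a limited substitute for Lemma 3.3(c) that does not assume immunity.

**Lemma 4.1.** *Consider a greedy method that is monotonic or is a subgraph method. Let $K$ be attainable and let $r$ be a root of $K$. Suppose that $K$ has a path from a root $s\ne r$ to $y$ on which every vertex after $s$ has exactly one parent. Then $K\vdash yr$.*

*Proof.* We use induction on the length of the path. Length zero is Lemma 3.3(b). Otherwise, let $sv$ be the first edge of the path and let $J=K-sv$. Then $v$ is a root of $J$, so $J\vdash yr$ by induction. Since $s$ and $v$ are roots of $J+yr$, the graph $K+yr$ is attainable. For a subgraph method, this proves the claim.

For a monotonic method, list $J$, then $yr,sv,rs$, and direct all remaining pairs containing $r$ or $s$ away from them. The edge $rs$ closes a cycle, so $s$ wins. By monotonicity, $s$ still wins when $sv$ is moved just before $yr$. The edge $yr$ is now tested against $K$. It must be kept, because no other edge enters $r$. ∎

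**Lemma 4.2.** *Suppose that a method as in Lemma 4.1 satisfies IPDA and (T1). Then (T3) fails. Moreover, for distinct alternatives $a,x,u,c,t$,*

$$\{pt,\,qt,\,ax\}\vdash ux\qquad\text{for all distinct }p,q\in\{a,x,c\}.\tag{1}$$

*Proof.* Complete $\lambda$ in favor of $b$ on $\{a,x,u,b,c\}$, so that $b$ wins. Put edges from all five alternatives to $t$ in front of this list, beginning with $pt,qt$. By Lemma 2.2(b), $b$ wins the new list as well. The edges $pt$, $qt$, and $ax$ are kept, the second by (T1). If $ux$ were skipped, then $xb$ would be kept by Lemma 4.1 and $b$ would lose. This proves (1).

Now suppose that (T3) holds, and consider the complete list

$$yx,\ yz,\ xz,\ vx,\ zv,\ vy .$$

The first two edges are kept, the third is kept by (T3), and the fourth is kept by (1) with $\{p,q\}=\{a,x\}$. The edge $zv$ closes a cycle, so $v$ wins. By Lemma 2.2(b), $v$ also wins the list $yz,zv,vy$. But there $zv$ is kept by Lemma 4.1, a contradiction. ∎

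**Theorem 4.3.** *River is the only greedy method that satisfies monotonicity and IPDA. It is also the only subgraph method that satisfies IPDA. In both cases, the axioms determine the diagram of every list.*

*Proof.* River satisfies both axioms [5]. Consider any method of either kind.

Suppose that (T1) fails. Then every edge whose head has a parent is skipped, so all diagrams are forests of rooted trees. By Lemma 4.1, every edge into a root is kept unless it closes a cycle. The method is therefore River.

It remains to rule out (T1). If it holds, Lemma 4.2 applies. For a subgraph method, (1) gives $\{ax,at,xt,ux\}\in\mathcal S$. Hence $\{ax,at\}\vdash xt$, which is (T3), a contradiction.

For a monotonic method, we first derive (T2). Complete $\lambda$ in favor of $b$ and move $bu$ just before $ux$. Since $b$ still wins, $xb$ is skipped. By Lemma 4.1, this requires that $ux$ be kept, which is (T2).

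Next, consider the complete list

$$ax,\ ct,\ xt,\ ta,\ xc,\ wa,\ cw,\ wx,\ wt,\ ca .$$

The first three edges are kept, the third by (T2). The edge $ta$ closes a cycle. Then $xc$ is kept by Lemma 4.1, and $wa$ is kept. Thus $cw$ closes a cycle and $w$ wins.

Move $wx$ and $wt$ to the front, where both are kept. By (1) with $\{p,q\}=\{a,c\}$ and renaming,

$$\{wx,wt,ct\}\vdash ax\qquad\text{and}\qquad\{wx,wt,ax\}\vdash ct .$$

So $ax$ and $ct$ are kept too. The edge $xt$ is now skipped because (T3) fails. The current diagram $\{wx,wt,ax,ct\}$ is invariant under exchanging $x$ with $t$ and $a$ with $c$ simultaneously.

If $ta$ is skipped, then $xc$ is skipped by this symmetry. If $ta$ is kept, then $xc$ closes a cycle with the path $c\to t\to a\to x$. No other edge enters $c$, so $c$ wins in either case. This contradicts monotonicity. ∎

By Proposition 3.4, monotonicity, IPDA, and ISDA force River's winners even if the test may depend on the number of alternatives. Minimax shows that ISDA is needed for this extension.

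### 4.2 Independence of Clones for Subgraph Methods

Independence of clones also constrains incomplete lists.

**Lemma 4.4.** *Let a greedy method be independent of clones, and let $\pi'$ be a cloning of any list $\pi$. Then $x$ is a root of $D(\pi)$ if and only if some copy of $x$ is a root of $D(\pi')$.*

*Proof.* It suffices to consider cloning one alternative. Complete $\pi$ in favor of $x$. Complete $\pi'$ by the corresponding blocks, followed by the missing inner edges.

If $x$ is a root of $D(\pi)$, it wins the first completion. A copy of $x$ then wins the second, and so is a root of $D(\pi')$.

Conversely, let a copy $x'$ be a root of $D(\pi')$. Direct any missing inner edges at $x'$ away from it. Then $x'$ wins the second completion. Hence $x$ wins the first and is a root of $D(\pi)$. ∎

**Theorem 4.5.** *River and Ranked Pairs are the only subgraph methods that are independent of clones.*

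*Proof.* Both satisfy the axiom (Appendix B). Consider any subgraph method that satisfies it. If (T1) fails, the method is River, as in the proof of Theorem 4.3. So assume (T1). It suffices to show that $\mathcal S$ contains the transitive tournament $T_n$ on $n$ vertices for every $n$, since $\mathcal S$ then consists of all acyclic graphs.

For $k,j,n\ge0$, let $G(k,j,n)$ be the following graph. It contains $T_n$ and further vertices $x,a_1,\dots,a_k,z_1,\dots,z_j$, each with an edge to every vertex of $T_n$. It also contains the edges $a_1x,\dots,a_kx$.

*Claim.* Fix $n$. If $G(2,1,\min(n,1))\in\mathcal S$ and $G(0,j,n)\in\mathcal S$ for all $j$, then $G(k,j,n)\in\mathcal S$ for all $k$ and $j$.

We use induction on $k$. The case $k=1$ follows by adding an edge between two roots of $G(0,j+1,n)$. For the step from $k\ge1$ to $k+1$, take the list

$$\beta=(ay,\ xy,\ uy,\ zy,\ ax,\ ux,\ bu,\ xb),$$

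omitting $y$ if $n=0$ and $z$ if $j=0$. All edges except $xb$ are kept, so $b$ remains a root. Let $\beta_0$ be $\beta$ without $ux$. In $\beta_0$, the edge $xb$ is kept by Lemma 4.1.

Clone both lists in the same way: $a$ into $k$ copies, $z$ into $j$ copies, and $y$ into $T_n$, with the edges of $T_n$ listed first. The edges up to and including the block of $ax$ form $G(k,j+1,n)$, so they are kept. If $ux$ were skipped, the two clonings would have the same diagram, contrary to Lemma 4.4. Hence $G(k+1,j,n)\in\mathcal S$, which proves the claim.

For $n=0$, the hypotheses of the claim hold by (T1). Thus $\mathcal S$ contains every star directed toward its center.

Next, clone $x$ in $\lambda$ into $y,x,z$ to obtain

$$xy,\ zy,\quad ay,\ ax,\ az,\quad uy,\ ux,\ uz,\quad bu,\quad yb,\ xb,\ zb .$$

The edges up to $uy$ are kept, because their union arises from a star by adding $ax$ and $az$ between roots. If $ux$ were skipped, then $uz$ would be skipped by symmetry, and $xb$ would be kept by Lemma 4.1. This contradicts Lemma 4.4. So $ux$ is kept, and $G(2,1,1)\in\mathcal S$.

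Finally, $G(0,j,n+1)$ is isomorphic to $G(j+1,0,n)$. The claim therefore applies to every $n$ by induction. ∎

### 4.3 Independence of Clones for Refinements of Split Cycle

A general test can distinguish the new edge from those already kept. Among refinements of Split Cycle, this admits exactly two more clone-independent methods.

**Theorem 4.6.** *A greedy method refines Split Cycle and is independent of clones if and only if it has the same winners as River, Spring, Confluence, or Ranked Pairs.*

For the rest of this section, fix a greedy refinement of Split Cycle that is independent of clones. Call a pair $(K,uv)$ *open* if $K$ is acyclic and neither of $u,v$ reaches the other in $K$. Only decisions on open pairs can change reachability. We show that (T1), (T2), and (T3) determine all of these decisions.

The first step is to strengthen Lemma 4.4 from roots to paths.

**Lemma 4.7.** *Let $\pi'$ be a cloning of $\pi$, and let $y\ne r$ be alternatives of $\pi$. Assume that $y$ is an uncloned root of $D(\pi)$, or that $K\vdash uv$ for every open pair in which $u$ is a root.*

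*(a) If $y$ reaches $r$ in $D(\pi)$, then every copy of $r$ is reached by some copy of $y$ in $D(\pi')$.*

*(b) Otherwise, no copy of $y$ reaches a copy of $r$ in $D(\pi')$.*

*Proof.* Take new alternatives $b$ and $z$. Append $by$ to $\pi$ and its block to $\pi'$. Under either assumption, the other vertices reached by $b$ are now exactly those reached by $y$ in the first diagram, and exactly those reached by copies of $y$ in the second.

(a) Append $rb$ and its block. The edge $rb$ closes a cycle, so $b$ remains a root in both diagrams by Lemma 4.4. Every copy of $rb$ is therefore skipped. By Lemma 3.3(c), $b$ reaches every copy of $r$.

(b) Suppose that a copy of $y$ reaches a copy $r'$ of $r$. Append $rz,zb$ to the first list. Append their blocks to the second, beginning with $r'z$. By Lemma 3.3(c), both $rz$ and $zb$ are kept in the first list, and $r'z$ is kept in the second. There, $zb$ closes a cycle. So $b$ is a root of only one of the two diagrams, contrary to Lemma 4.4. ∎

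Next, we need lists whose diagrams we can control. Call a list *bottom-up* if each of its edges $uv$ forms an open pair with the set of all earlier edges, and no earlier edge enters $u$.

**Lemma 4.8.** *Every acyclic graph has a bottom-up list. Moreover, any alternative of a bottom-up list can be cloned, with any prescribed acyclic graph of inner edges, so that the new list is bottom-up.*

*Proof.* Fix a topological order. Sort the edges by tail, latest first, and sort edges with the same tail by head, latest first. This list is bottom-up.

In a bottom-up list, all edges leaving an alternative $c$ precede all edges entering $c$. When replacing $c$ by $C$, insert a bottom-up list of the inner edges just before the first block entering $C$, or at the end if there is none. Order each block entering $C$ in reverse topological order of $C$.

No tail then has an earlier incoming edge. It remains to exclude a path of earlier edges from the tail of an edge to its head. Since the original graph is acyclic, no path leaves $C$ and returns. This settles the inner edges. For any other edge, our ordering ensures that such a path uses no earlier edge of the same block. Contracting $C$ would therefore give a path of earlier edges in the original list, which is impossible. ∎

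**Lemma 4.9.** *(a) If (T1) holds, then $K\vdash uv$ for every open pair in which $u$ is a root. In particular, nothing is skipped in a bottom-up list.*

*(b) If (T3) holds, then $K\vdash uv$ for every open pair.*

*Proof.* (a) We use induction on the number of vertices of $K+uv$, and then on the number of edges of $K$ leaving $u$. Let $P$ be the set of proper ancestors of $v$. Let $R$ consist of all remaining vertices except $u$, so that $v\in R$.

No edge enters $P$ from outside. Adding all edges from $P$ to $R$ therefore leaves the pair open, and it changes neither induction parameter. Since tests are preserved under deleting edges, we may assume that $K$ contains these edges.

Take a bottom-up list of the edges of $K$ that do not leave $u$. If $P\ne\emptyset$, use Lemma 4.8 to choose it as a cloning of the list $(ax)$, with $a$ replaced by $P$ and $x$ by $R$. Append all edges from $u$ to $R$ in the following order:

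1. those belonging to $K$, with heads in reverse topological order;
2. the edge $uv$;
3. the remaining ones.

By induction, everything before $uv$ is kept, so $uv$ is tested against $K$. If $P=\emptyset$, it joins two roots and is kept. Otherwise, the whole list is a cloning of $(ax,ux)$. By (T1) and Lemma 4.7(a), applied to the uncloned root $u$, the diagram has a path from $u$ to $v$. Since $u$ reaches no vertex of $P$, this path is the edge $uv$.

(b) Condition (T3) implies (T1), so by (a) we may assume that $u$ has a parent. We use induction on the number of edges leaving $u$. Let $P$ consist of the proper ancestors of $u$ and those of $v$, and let $R$ consist of all remaining vertices except $u$. As before, we may assume that $K$ contains all edges from $P$ to $R\cup\{u\}$.

The edges of $K$ that do not leave $u$ have a bottom-up list that is a cloning of $(ax,au)$. They are kept by (a). Append the edges from $u$ to $R$ as above. By induction, $uv$ is tested against $K$. The whole list is a cloning of $(ax,au,ux)$, so (T3) and Lemma 4.7(a) again force $uv$ to be kept. ∎

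Under (T1), Lemma 4.7 now applies to all $y\ne r$. We use it to analyze the case in which (T3) fails.

**Lemma 4.10.** *Suppose that (T1) holds and (T3) fails. If $(K,uv)$ is open and $u,v$ have a common ancestor, then $K\nvdash uv$.*

*Proof.* For $i,j\ge1$, let $\Lambda(i,j)$ consist of a path of length $i$ from a vertex $g$ to $u$ and an otherwise disjoint path of length $j$ from $g$ to $v$. Taking a topologically last common ancestor shows that $K$ contains such a graph. It suffices to show that each $\Lambda(i,j)$ *blocks*, meaning $\Lambda(i,j)\nvdash uv$. For $\Lambda(1,1)$, this is the failure of (T3).

Let $i\ge2$. List a path $g\to x_1\to\dots\to x_i=u$, followed by $ug$. The last edge is skipped, so $u$ does not reach $g$. Clone $g$ into a path $g_0\to\dots\to g_j$ whose edges come first. Start the block of $gx_1$ with $g_0x_1$, and start the block of $ug$ with $ug_j$. The paths from $g_0$ to $g_j$ and from $g_0$ to $u$ are kept by Lemma 3.3(c).

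Suppose that $\Lambda(k,1)$ blocks for all $1\le k\le j$. Then the edges $g_kx_1$ with $k\ge1$ are skipped. Hence $ug_j$ is tested against exactly $\Lambda(i,j)$, and it is skipped by Lemma 4.7(b). For $j=1$ the supposition holds, so every $\Lambda(i,1)$ blocks. The supposition therefore holds for every $j$, and $\Lambda(i,j)$ blocks whenever $i\ge2$.

Finally, suppose that $\Lambda(1,j)$ does not block for some $j\ge2$. List $gu$, then the path from $g$ to $v$, then $uv$. All edges are kept. Clone $g$ into $g,g'$, listing the inner edge $gg'$ first. Start the block entering $u$ with $g'u$, and start the other block leaving $\{g,g'\}$ with the edge from $g$. By Lemma 3.3(c), the diagram before $uv$ contains $\Lambda(2,j)$. So the only edge leaving $u$ is skipped, contrary to Lemma 4.7(a). ∎

**Lemma 4.11.** *Suppose that (T2) holds and (T3) fails. If $(K,uv)$ is open and $u,v$ have no common ancestor, then $K\vdash uv$.*

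*Proof.* Note that (T2) implies (T1). Suppose that $K\nvdash uv$. We reduce this to a small counterexample and then refute it.

*Step 1: We may assume that no edge leaves $u$ or $v$.* Take a bottom-up list of $K$, followed by $uv$. Clone $u$ into $u,u^*$ and $v$ into $v,v^*$, listing the inner edges $uu^*$ and $vv^*$ first. Start the last block with $u^*v^*$, and start every other block with its original edge.

By induction along the list, each edge of $K$ is kept by Lemma 4.9(a), and each of its copies leaving $u^*$ or $v^*$ is skipped because (T3) fails. In the diagram before the last block, $u^*$ and $v^*$ thus have no outgoing edges. Their proper ancestors are the ancestors of $u$ and of $v$ in $K$, respectively, so they have no common ancestor. By Lemma 4.7(b), $u^*v^*$ is skipped. We replace $(K,uv)$ by this new pair.

*Step 2: The graph $W=\{pt,qt,pu,qv\}$ satisfies $W\nvdash uv$.* Let $P$ and $Q$ be the sets of proper ancestors of $u$ and $v$. They are nonempty and disjoint. Let $R$ consist of the remaining vertices other than $u$ and $v$, adding an isolated vertex if there are none. Every edge of $K$ lies inside $P$, $Q$, or $R$, or runs from $P$ to $R\cup\{u\}$, or runs from $Q$ to $R\cup\{v\}$.

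If $W\vdash uv$, then all of $pt,qt,pu,qv,uv$ is kept. Clone $p,q,t$ into $P,Q,R$, with the inner edges given by $K$. By Lemma 4.8, the part before $uv$ can be made bottom-up, so its diagram contains $K$. Lemma 4.7(a) forces $uv$ to be kept, contrary to $K\nvdash uv$.

*Step 3: The graph $Z=\{gp,gp',p't,qt,qv,pu\}$ satisfies $Z\nvdash uv$.* In the list $gp,pt,qt,qv,pu,uv$, the first five edges are kept by Lemmas 3.3(c) and 4.9(a). The last is skipped by Step 2. Clone $p$ into $p,p'$ to obtain

$$gp,\ gp',\quad p't,\ pt,\quad qt,\quad qv,\quad pu,\ p'u,\quad uv .$$

By Lemma 4.10, $pt$ and $p'u$ are skipped. The other edges before $uv$ are kept and form $Z$. By Lemma 4.7(b), $uv$ is skipped.

*Step 4: In fact $Z\vdash uv$.* By (T2), all of $qv,pu,uv$ is kept. Cloning $v$ into $t,v$ gives $qt,qv,pu,ut,uv$. By Lemma 4.7(a), both $ut$ and $uv$ are kept, so

$$\{ut,qt,qv,pu\}\vdash uv .$$

Hence nothing is skipped in the list $ut,qt,qv,pu,uv$, whose first four edges are bottom-up.

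In this list, clone $u$ into $u,p'$ without an inner edge, and clone $p$ into $g,p$ with the inner edge $gp$. Keep the part before the last block bottom-up. Its diagram is

$$Z'=\{ut,\ p't,\ qt,\ qv,\ gu,\ gp',\ pu,\ pp',\ gp\}\supseteq Z .$$

By Lemma 4.7(a), at least one of $uv$ and $p'v$ is kept. The first one kept is tested against $Z'$, which is symmetric in $u$ and $p'$. Thus $Z'\vdash uv$ and hence $Z\vdash uv$, contradicting Step 3. ∎

*Proof of Theorem 4.6.* The four methods refine Split Cycle (Section 3) and are independent of clones (Appendix B). For the converse, we determine how the fixed method decides open pairs $(K,uv)$ with $K$ attainable.

- *(T1) fails.* The edge is skipped if $v$ has a parent, and is kept otherwise by Lemma 3.3(c). These are the decisions of River.
- *(T1) holds, while (T2) and (T3) fail.* The edge is kept if $u$ or $v$ is a root, by Lemmas 4.9(a) and 3.3(c). Otherwise, choose a parent of each. The two parents are different or equal, so the edge is skipped. These are the decisions of Spring.
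- *(T2) holds and (T3) fails.* Lemmas 4.10 and 4.11 give the decisions of Confluence.
- *(T3) holds.* Lemma 4.9(b) gives the decisions of Ranked Pairs.

The tests of the four named methods depend only on reachability. An edge that does not form an open pair either closes a cycle and is skipped, or leaves reachability unchanged. By induction along any list, the diagrams of the fixed method and the corresponding named method have the same reachability relation. In particular, they have the same root. ∎

## 5 Discussion

Among greedy methods, River's definition follows from two of its properties. Monotonicity and IPDA force every defeat of an already defeated alternative to be skipped, and so they force the tree-shaped diagram. Independence of clones gives a complementary picture. River and Ranked Pairs are the only clone-independent subgraph methods. By Theorem 4.6 and Table 1, they are also, up to winners, the only monotonic and clone-independent greedy refinements of Split Cycle.

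These results concern greedy methods only. They do not rule out methods of a different form with the same properties, and they do not prescribe how to treat arbitrary tied margins. Theorem 4.6 also leaves two questions open. The first is which methods appear if immunity is dropped. The second is whether the classification changes if independence of clones is required only under lexicographic tiebreaking, since our proof orders different blocks differently.

## Appendix A: From Lists to Profiles

*Proof of Lemma 2.2.* By Debord's theorem [13], every antisymmetric matrix of even integers is the margin matrix of a profile with an even number of voters. Adding two opposite rankings changes no margin.

(a) Choose even margins for $\pi$ with gaps large enough that the new list results from increasing some margins $m(w,x)$ by even amounts. Realize these margins. For each such $x$, add enough pairs of opposite rankings in which one ranking has $x$ directly above $w$. Moving $w$ above $x$ in such a ranking increases $m(w,x)$ by two and affects no other pair.

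(b) Choose positive even margins that decrease along $\pi$. The assumption gives $m(z,x)\ge m(z,y)$ for all $z\notin\{x,y\}$. Realize the margins on $A\setminus\{x\}$, and insert $x$ directly below $y$ in every ranking.

Let $\rho$ denote a ranking of the alternatives not named, and let $\bar\rho$ be its reverse. Adding the rankings $y\succ z\succ x\succ\rho$ and $\bar\rho\succ z\succ y\succ x$ increases $m(z,x)$ and $m(y,x)$ by two and affects no other pair. Use such additions to bring every $m(z,x)$ to its chosen value. Finally, add $y\succ x\succ\rho$ and $\bar\rho\succ y\succ x$. Now $yx$ is the only unanimous edge, so the profile is uniquely weighted and has list $\pi$. Apply IPDA.

(c) It suffices to clone one alternative $c$ into $C$. Assign decreasing positive even margins to the blocks and inner edges, using one value per block. Realize the block margins by a profile on $A$ and the inner margins by a profile on $C$. Pad the two profiles with opposite rankings until they have equally many voters. Substitute the $i$th ranking of $C$ for $c$ in the $i$th ranking of $A$. The result is a profile as in Definition 2.1, and one of its tiebreakers produces the given cloning. ∎

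## Appendix B: Properties of the Four Methods

**Proposition B.1.** *River, Spring, Confluence, and Ranked Pairs are independent of clones.*

For Ranked Pairs and River, the property is stated in [3] and [5]. We include both to cover every order within blocks.

*Proof.* The list of a profile as in Definition 2.1 arises from the list of the reduced profile by cloning one alternative $c$. Run the method on the reduced and cloned lists in parallel, and let $K$ and $K'$ be the respective diagrams after each block or inner edge. Each invariant below implies that every root of $K'$ is a copy of a root of $K$, which suffices.

*Ranked Pairs.* The graph $K'$ consists of all copies of the edges of $K$, together with some inner edges. This is preserved because a copy of $uv$ closes a cycle exactly when $uv$ does.

*River.* The invariant is that the root above any copy of $x$ is a copy of the root above $x$. An inner edge can be kept only while $c$ is a root, and it then merges two trees rooted at copies of $c$.

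Consider the block of $uv$. If $v$ has a parent, so do all its copies, and nothing is kept. If $v$ is a root that reaches $u$, then any kept copy merges trees rooted at copies of $v$. Otherwise $uv$ is kept, and every root among the copies of $v$ receives a copy of $u$ as its parent. Each case preserves the invariant.

*Spring and Confluence.* We maintain two statements.

1. Every edge of $K'$ is an inner edge or a copy of an edge of $K$.
2. For each $uv\in K$, every copy of $v$ is reached by some copy of $u$, and by every copy of $u$ that is a root.

Together with acyclicity, they imply that $v$ is a root exactly when one of its copies is. They also imply that if a root $r$ reaches $x\ne r$, then every root among the copies of $r$ reaches every copy of $x$. Inner edges preserve both statements.

Suppose that $uv$ is skipped. Under Confluence, some root $r$ reaches both $u$ and $v$. Any copy of $u$ and any copy of $v$ then have a common ancestor among the copies of $r$, so the whole block is skipped. Under Spring, either neither endpoint is a root, or $v$ is a root that reaches $u$. Every copy of $uv$ then joins two nonroots or closes a cycle, so again the whole block is skipped.

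Suppose that $uv$ is kept. Only statement 2 for $uv$ needs checking. Under Spring, no copy of $uv$ closes a cycle. If $u$ is a root, all copies of $uv$ leaving a root are kept. Otherwise $v$ is a root, and each root among its copies keeps the first edge of the block that enters it. The other copies of $v$ are reached from these by inner edges.

Under Confluence, let $v'$ be a copy of $v$ that no kept inner edge enters. No other copy of $v$ reaches $v'$, and no copy of $v$ reaches a copy of $u$. So when the first edge of the block entering $v'$ is processed, the ancestors of its endpoints are as they were before the block. By statement 1, that edge is kept. Moreover, a copy $u'v'$ with $u'$ a root is skipped only if $u'$ already reaches $v'$. Every copy of $v$ is reached from such a $v'$, so statement 2 holds. ∎

**Proposition B.2.** *Spring and Confluence satisfy IPDA.*

*Proof.* We follow the argument for River in [5]. Let $y$ Pareto-dominate $x$ in a uniquely weighted profile. Then $yx$ comes first and is kept. Since $m(y,z)\ge m(x,z)$, any edge $xz$ comes after $yz$.

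Under Confluence, $y$ and $z$ have a common ancestor once $yz$ has been processed, and this vertex also reaches $x$. Under Spring, $z$ then has a parent or reaches $y$. In both cases $xz$ is skipped. So $x$ has a parent and no kept outgoing edge. It is never an ancestor of another alternative, and deleting it changes no decision on the remaining edges. ∎

## Appendix C: Tests That Depend on the Number of Alternatives

*Proof of Proposition 3.4.* Let $\vdash_n$ be the test for $n$ alternatives. Up to renaming, there are countably many pairs $(K,e)$. A diagonal argument gives an increasing sequence of values of $n$ along which the decision on each pair is eventually constant. The limiting decisions form a test $\vdash$.

Let $\pi$ be a complete list on $A$, and let $w$ be its winner under the given method. Choose $n>|A|$ in the sequence so that $\vdash_n$ and $\vdash$ agree on all pairs with at most $|A|$ vertices. Add $n-|A|$ alternatives that lose to every member of $A$, and list all new edges after $\pi$. By ISDA, $w$ is the only root of the resulting diagram.

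No new edge enters $A$. Hence $w$ is the only root in $A$ after $\pi$ has been processed under $\vdash_n$, and therefore also under $\vdash$. So $\vdash$ defines a greedy method with the same winners. ∎
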